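\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A converse to Schur concavity with a logarithmic gap: majorization and partial majorization of Gaussian and product states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a state $\rho$ majorizes a state $\sigma$, then $S_\alpha(\rho)\le S_\alpha(\sigma)$ for the R\'enyi entropies of all orders $\alpha>0$. We prove a converse for bosonic Gaussian states of at most $n$ modes: if all these inequalities hold with a gap $C\ln(2n)$, where $C$ is an absolute constant, then $\rho$ majorizes $\sigma$. The conclusion is exact and concerns a single copy without a catalyst. The order $\ln n$ is optimal.

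The same converse holds with a gap $C\ln(nd)$ for tensor products of $n$ states of rank at most $d$. It holds with a gap $O(\ln^2n+n^{1-1/\nu})$ for Gibbs states of bounded finite-range interactions on a $\nu$-dimensional cube of $n$ spins, provided that the partition functions have no zeros in a fixed complex disc around the given inverse temperature.

For these three classes, and up to errors of the same orders, $m$-partial majorization is shown to correspond to the inequalities with $\alpha\ge\alpha_0$, with an explicit relation between $m$ and $\alpha_0$. We give applications to the $\varepsilon$-sufficient majorization dimension of Gaussian states and to entanglement transformations. A classical version covers thermo-majorization of product distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum state $\rho$ \emph{majorizes} a state $\sigma$, written $\rho\succ\sigma$, if their eigenvalues, listed in non-increasing order, satisfy
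\begin{equation}\label{maj}
\sum_{i=1}^k\lambda_i^\rho\ge\sum_{i=1}^k\lambda_i^\sigma
\end{equation}
for every natural $k$. The R\'enyi entropies $S_\alpha(\rho)=(1-\alpha)^{-1}\ln\Tr\rho^\alpha$, including the von Neumann entropy $S=S_1$, are Schur concave. So majorization implies
\begin{equation}\label{schur}
S_\alpha(\rho)\le S_\alpha(\sigma),\qquad \alpha>0.
\end{equation}
The list (\ref{maj}) is infinite for oscillators and exponentially long for spin systems, and it refers to the sorted spectrum. The quantities in (\ref{schur}) are additive over subsystems and are often known explicitly.

Shirokov \cite{Sh1,Sh2} studied what remains of Schur concavity when (\ref{maj}) is known only for $k\le m$. This relation is called \emph{$m$-partial majorization}, and we denote it by $\rho\succ_m\sigma$. He bounded $S(\rho)-S(\sigma)$ under a rank or energy constraint and introduced the $\varepsilon$-sufficient majorization dimension, with the quantum oscillator as the main example. His results suggest two questions. Which entropy inequalities do the first $m$ conditions (\ref{maj}) carry? Can these conditions be recovered from the entropy inequalities?

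In this article we answer both questions, up to an additive error $O(\Delta)$, for three classes of states:
\begin{itemize}
\item bosonic Gaussian states of at most $n$ modes, with $\Delta=C\ln(2n)$;
\item products of $n$ states of rank at most $d$, not necessarily equal, with $\Delta=C\ln(nd)$;
\item Gibbs states of bounded finite-range interactions on a $\nu$-dimensional cube of $n$ spins, whose partition functions have no zeros in a fixed disc around the given inverse temperature, with $\Delta=O(\ln^2n+n^{1-1/\nu})$.
\end{itemize}
For two states of the same class we prove that
\begin{equation}\label{conv}
S_\alpha(\rho)+2\Delta\le S_\alpha(\sigma)\quad\forall\alpha>0\qquad\Longrightarrow\qquad\rho\succ\sigma.
\end{equation}
The entropies here are typically of order $n$. The orders $\alpha\ge\alpha_0$ are responsible for $m$-partial majorization, where $\ln m$ is determined by the entropies of the normalized operators $\rho^{\alpha_0}$ and $\sigma^{\alpha_0}$. For Gaussian states and for products of qubit states, a gap of order $\ln n$ in (\ref{conv}) cannot be avoided.

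By Nielsen's theorem \cite{N}, majorization governs the conversion of bipartite pure states by local operations and classical communication (LOCC). For pure Gaussian states, Giedke, Eisert, Cirac and Plenio \cite{GECP} characterized conversion by \emph{Gaussian} operations and noted that general operations are stronger. Jabbour, Garc\'ia-Patr\'on and Cerf \cite{JGC} found a condition for general operations which is sufficient but not necessary. Implication (\ref{conv}) shows that the necessary condition (\ref{schur}) is also sufficient once $O(\ln n)$ ebits are supplied, whatever the squeezing parameters are.

The converses to (\ref{schur}) known to us use a catalyst \cite{K,T,AN,BHNOW} or many identical copies \cite{J,MPST,FFHT}. Finite-size corrections for approximate conversion of identical copies are given in \cite{CTK}, and approximate conversion in interacting systems is treated to leading order in the volume in \cite{FSKNB}. In contrast, (\ref{conv}) is exact and applies to a single copy. In the first two classes it is also uniform over all spectra.

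The proof determines all the sums in (\ref{maj}), up to a rescaling of $k$ by a factor at most $e^{\Delta}$, from the function $\alpha\mapsto\Tr\rho^\alpha$. It uses several known ideas. The combination of exponential tilting with a Berry--Esseen bound goes back to Cram\'er and to \cite{BR}. The comparison of a tail with the normal tail at the signed root of a relative entropy follows the inequality of Zubkov and Serov for the binomial law \cite{ZS}. The passage from a zero-free disc to a normal approximation is due to Michelen and Sahasrabudhe \cite{MS}; see also \cite{EF}. The versions needed here are proved below. The constants are large, and we have not tried to optimize them.

\section{Preliminaries}

All states act on separable Hilbert spaces. Throughout we assume that $\Tr\rho^\alpha<+\infty$ for all $\alpha>0$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\rho$. The \emph{Lorenz curve} $\Lambda_\rho(k)=\sum_{i\le k}\lambda_i$ is extended to real $k\ge0$ by linear interpolation. It increases strictly as long as it is less than $1$, so we can put
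$$
R_\rho(u)=\ln\Lambda_\rho^{-1}(u),\qquad u\in(0,1).
$$
By the continuity and monotonicity of Lorenz curves,
\begin{equation}\label{R}
\rho\succ\sigma\iff R_\rho\le R_\sigma,\qquad\quad
\rho\succ_m\sigma\iff\min\{R_\rho,\ln m\}\le R_\sigma.
\end{equation}

Let $\psi(w)=\ln\Tr\rho^w$ and $\rho_\alpha=\rho^\alpha/\Tr\rho^\alpha$. We use the functions
$$
\mu=-\psi',\qquad s(\alpha)=\psi(\alpha)+\alpha\mu(\alpha),\qquad D=\mu-s,\qquad
z_\alpha=\mathrm{sgn}(1-\alpha)\sqrt{2D(\alpha)},
$$
and indicate the state by an index when necessary. Here $s(\alpha)=S(\rho_\alpha)$, while $D(\alpha)$ is the relative entropy of $\rho_\alpha$ with respect to $\rho$. We have $D(1)=0$ and
\begin{equation}\label{der}
s'(\alpha)=-\alpha\psi''(\alpha),\qquad D'(\alpha)=(\alpha-1)\psi''(\alpha).
\end{equation}
Thus $s(\alpha)$ and $z_\alpha$ are continuous and non-increasing. It is well known that the same is true of $S_\alpha(\rho)$.

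For fixed $\alpha$, let the index $i$ be distributed according to the spectrum $P_\alpha(i)=\lambda_i^\alpha e^{-\psi(\alpha)}$ of $\rho_\alpha$. The random variable $Y_i=-\ln\lambda_i-\mu(\alpha)$ has mean zero and variance $v^2=\psi''(\alpha)$. It satisfies
\begin{equation}\label{tilt}
\lambda_i=P_\alpha(i)\,e^{-D(\alpha)-(1-\alpha)Y_i},\qquad 1=P_\alpha(i)\,e^{s(\alpha)+\alpha Y_i}.
\end{equation}

The R\'enyi entropies will enter through the non-decreasing function
\begin{equation}\label{Q}
Q_\rho(z)=\begin{cases}
\displaystyle\inf_{0<\alpha<1}\Big\{S_\alpha(\rho)+\frac{\alpha}{1-\alpha}\,\frac{z^2}2\Big\}&\text{if }z>0,\\[10pt]
\displaystyle\sup_{\alpha>1}\Big\{S_\alpha(\rho)+\frac{\alpha}{1-\alpha}\,\frac{z^2}2\Big\}&\text{if }z\le0.
\end{cases}
\end{equation}
It inverts the error and strong converse exponents of source coding \cite{CK}. Note that $Q_\rho(0)=S(\rho)$.

\begin{lemma}\label{Qlem}
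A) $Q_\rho(z_\alpha)=s(\alpha)$ for all $\alpha>0$. If $\alpha\neq1$, this value equals $S_\alpha(\rho)+\frac{\alpha}{1-\alpha}\frac{z_\alpha^2}{2}$.

B) If $z\ge z_\alpha$ for all $\alpha$, then $\rho$ has finite rank and $Q_\rho(z)=\ln\mathrm{rank}\,\rho$.

C) If $z\le z_\alpha$ for all $\alpha$, then $Q_\rho(z)=-\ln\lambda_1-z^2/2\le\ln g_*$, where $g_*$ is the multiplicity of $\lambda_1$. The supremum in (\ref{Q}) is approached as $\alpha\to+\infty$.
\end{lemma}

\begin{proof}
A) The convexity of $\psi$ gives $\psi(x)+xD(\alpha)\ge(1-x)s(\alpha)$ for all $x>0$, with equality at $x=\alpha$. Division by $1-x$ proves the claim when $z_\alpha\ne0$. If $z_\alpha=0$, then either $\alpha=1$ or all $\lambda_i$ are equal, and the claim is clear.

B) In this case $D$ is bounded on $(0,1]$. By (\ref{der}), $s(\alpha)$ has a finite limit as $\alpha\to0$. By part A this limit equals $\lim_{\alpha\to0}S_\alpha(\rho)=\ln\mathrm{rank}\,\rho$. It is at most $Q_\rho(z)$ by monotonicity and at least $Q_\rho(z)$ by (\ref{Q}).

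C) As $\alpha\to+\infty$, $D(\alpha)$ tends to $D_\infty=-\ln(g_*\lambda_1)$. Hence $z^2/2\ge D_\infty$. The inequality $\Tr\rho^\alpha\ge g_*\lambda_1^\alpha$ gives $S_\alpha(\rho)\le-\ln\lambda_1+D_\infty/(\alpha-1)$ for $\alpha>1$. So the expression in (\ref{Q}) does not exceed its limit $-\ln\lambda_1-z^2/2$.
\end{proof}

Let $Z$ be a standard normal variable. Then $\PP(0<Z\le x)\ge x/3$ for $x\in[0,1]$. For $x\ge0$ put
$$
\Theta(x)=e^{x^2/2}\,\PP(Z>x)=\E[e^{-xZ};Z>0],
$$
where $\E[\,\cdot\,;A]$ denotes the integral over an event $A$. The function $\Theta$ decreases, and
\begin{equation}\label{Theta}
\tfrac12e^{-x}\le\Theta(x)\le\tfrac12,\qquad\Theta(cx)\ge\Theta(x)/c\quad(c\ge1).
\end{equation}
The first bound follows from Jensen's inequality. The last holds because $x\Theta(x)=(2\pi)^{-1/2}\int_0^\infty e^{-y-y^2/(2x^2)}dy$ increases. For $M\ge3$ define
$$
\Phi_M(-r)=1-\Phi_M(r)=e^{-r^2/2}\,\Theta(\min\{r,e^M\}),\qquad r\ge0.
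$$
This is a continuous, strictly increasing distribution function. It coincides with the standard normal one on $[-e^M,e^M]$. By (\ref{Theta}),
\begin{equation}\label{theta}
e^{-2M}\le\Theta(\min\{r,e^M\})\le\tfrac12.
\end{equation}

\section{The main results}

\subsection{Criteria for majorization and partial majorization}

We first describe the three classes and the error $\Delta$ attached to each of them. Below, $C$ is a sufficiently large absolute constant.

\begin{itemize}
\item[(G)] Bosonic Gaussian states of at most $n$ modes. Here $\Delta=C\ln(2n)$.

\item[(P)] States with the spectrum of a tensor product of at most $n$ states of rank at most $d$, $d\ge2$. Here $\Delta=C\ln(nd)$. Fermionic Gaussian states belong to this class with $d=2$.

\item[(L)] States $e^{-H}/\Tr e^{-H}$ on a cube in $\mathbb Z^\nu$ with $n\ge2$ sites of dimension $d$; the inverse temperature is included in $H$. We assume that $H=\sum_Xh_X$, where $h_X$ acts on a set $X$ of diameter at most $r_0$ and $\sum_{X\ni x}\|h_X\|\le J$ for each site $x$. We also assume that, for some $\theta\in(0,1/2]$,
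\begin{equation}\label{zf}
\Tr e^{-wH}\ne0\quad\text{for all complex }w\text{ with }|w-1|<\theta.
\end{equation}
Here $\Delta=C'(\ln^2n+n^{1-1/\nu})$, where $C'$ depends only on $\nu,d,r_0,J,\theta$.
\end{itemize}

Condition (\ref{zf}) concerns only a neighbourhood of the given temperature, so phase transitions at other temperatures are allowed. It holds at high temperature, that is, for small $J$. Indeed, the partition function of such an interaction has no zeros in a disc around zero inverse temperature whose radius does not depend on $n$ \cite[Theorem 20]{HMS}.

\begin{theorem}\label{main}
Let $\rho$ and $\sigma$ belong to the same class (G), (P) or (L), with the same parameters, and let $\Delta$ be the error attached to this class. Let $\alpha_0>0$ and $m\in\mathbb N$.

A) If $S_\alpha(\rho)+2\Delta\le S_\alpha(\sigma)$ for all $\alpha>0$, then $\rho\succ\sigma$.

B) If $S_\alpha(\rho)+2\Delta\le S_\alpha(\sigma)$ for all $\alpha\ge\alpha_0$ and
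$$
\ln m\le\min\{S(\rho_{\alpha_0}),S(\sigma_{\alpha_0})\}-\Delta,
$$
then $\rho\succ_m\sigma$.

C) If $\rho\succ_m\sigma$ and
$$
\ln m>\max\{S(\rho_{\alpha_0}),S(\sigma_{\alpha_0})\}+\Delta,
$$
then $S_\alpha(\rho)\le S_\alpha(\sigma)+2\Delta$ for all $\alpha\ge\alpha_0$.
\end{theorem}

\begin{remark}
The order of the gap in part A is optimal for the class (G), and for the class (P) with $d=2$; see Section \ref{osc}. We make no optimality claim for the class (L).
\end{remark}

The proof uses only two properties of these classes. Let $M\ge3$. We call a state $\rho$ \emph{$M$-normal} if $\Tr\rho^w$ has no zeros in the disc $|w-1|\le1/M$ and
\begin{equation}\label{normal}
\psi''(1)\le e^M,\qquad|\psi'''(w)|\le M\big(\psi''(1)+M^2\big)\quad\text{in this disc}.
\end{equation}
Let $\kappa\in(0,1/2]$. We call $\rho$ \emph{$(M,\kappa)$-regular} if
\begin{itemize}
\item[(a)] $\rho_\alpha$ is $M$-normal whenever $|\alpha-1|\le\kappa$;
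\item[(b)] for every $\alpha>0$, at least $e^{s(\alpha)-M}$ eigenvalues of $\rho$ are not less than $\exp\big(-\mu(\alpha)-M\max\{1,1/\alpha\}\big)$.
\end{itemize}
Property (a) gives a normal approximation near the given temperature. Property (b) is a quantitative form of the equivalence of the canonical and microcanonical ensembles. Both persist when $M$ is increased.

\begin{theorem}\label{lorenz}
If $\rho$ is $(M,\kappa)$-regular, then
\begin{equation}\label{formula}
\big|R_\rho(\Phi_M(z))-Q_\rho(z)\big|\le68M/\kappa\qquad\text{for all real }z.
\end{equation}
\end{theorem}

\begin{remark}
At $z=z_\alpha$, this says that the sum of about $e^{S(\rho_\alpha)}$ largest eigenvalues of $\rho$ equals $\Phi_M(z_\alpha)$. The whole error is placed in the number of eigenvalues and none in their sum. This is why exact majorization can be deduced.
\end{remark}

Theorem \ref{lorenz} depends only on the spectrum. It is the case of unit weights in Theorem \ref{classical} in Section \ref{cl}.

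\begin{proof}[Proof of Theorem \ref{main}]
In Section \ref{reg} we show that the states of each class are $(M,\kappa)$-regular, with common parameters such that $68M/\kappa\le\Delta$. Nothing else about the classes is used. Below, $R_\omega$ is evaluated at $\Phi_M(z)$ and $Q_\omega$ at $z$. So $|R_\omega-Q_\omega|\le\Delta$ for $\omega=\rho,\sigma$.

A) By (\ref{Q}), $Q_\rho+2\Delta\le Q_\sigma$. Hence $R_\rho\le R_\sigma$, and (\ref{R}) applies.

B) Let $z_*=\min\{z^\rho_{\alpha_0},z^\sigma_{\alpha_0}\}$. If $z\le z_*$, then by parts A and C of Lemma \ref{Qlem} the extremum in (\ref{Q}) can be restricted to $\alpha\ge\alpha_0$ for both states. For such $z$ we obtain $Q_\rho+2\Delta\le Q_\sigma$, and hence $R_\rho\le R_\sigma$.

In particular, $Q_\rho(z_*)\le Q_\sigma(z_*)$. Moreover, $Q_\omega(z_*)=S(\omega_{\alpha_0})$ for at least one of the two states $\omega$. So for $z\ge z_*$ we have $R_\sigma\ge Q_\sigma(z_*)-\Delta\ge\ln m$. Now (\ref{R}) gives $\rho\succ_m\sigma$.

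C) By (\ref{R}), the relation $\rho\succ_m\sigma$ implies
\begin{equation}\label{nec}
\min\{Q_\rho(z)-\Delta,\ln m\}\le Q_\sigma(z)+\Delta\qquad\text{for all }z.
\end{equation}
Let $\alpha\ge\alpha_0$. Take $z=z_\alpha^\rho$ if $\alpha\le1$ and $z=z^\sigma_\alpha$ if $\alpha>1$. In the first case $Q_\rho(z)<\ln m$, and in the second $Q_\sigma(z)+\Delta<\ln m$. In both cases (\ref{nec}) gives $Q_\rho(z)\le Q_\sigma(z)+2\Delta$. For $\alpha=1$ this is the claim. For $\alpha\ne1$, Lemma \ref{Qlem}A and (\ref{Q}) give
$$
S_\alpha(\rho)+\frac{\alpha}{1-\alpha}\frac{z^2}2\le Q_\rho(z),\qquad
Q_\sigma(z)\le S_\alpha(\sigma)+\frac{\alpha}{1-\alpha}\frac{z^2}2,
$$
and the claim follows.
\end{proof}

\subsection{On $\varepsilon$-sufficient majorization dimension of Gaussian states}

Let $F_H(E)<+\infty$ be the maximal entropy of states with $\Tr H\rho\le E$. In \cite{Sh1}, the $\varepsilon$-sufficient majorization dimension is the least $m$ such that $\rho\succ_m\sigma$ implies $S(\rho)-S(\sigma)\le\varepsilon F_H(E)$ for all states of energy at most $E$. For a system of $n$ modes, let $m_{\rm G}(\varepsilon,H,E)$ be the same quantity with $\rho$ and $\sigma$ restricted to Gaussian states. Inequality (\ref{nec}) at $z=0$ gives the following.

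\begin{proposition}\label{dim}
Let $\rho$, $\sigma$ and $\Delta$ be as in Theorem \ref{main}. If $\rho\succ_m\sigma$, then
$$
S(\rho)-S(\sigma)\le\max\{2\Delta,\;S(\rho)-\ln m+\Delta\}.
$$
In particular, if $\varepsilon F_H(E)\ge2C\ln(2n)$, then
$m_{\rm G}(\varepsilon,H,E)\le\big\lceil(2n)^Ce^{(1-\varepsilon)F_H(E)}\big\rceil$.
\end{proposition}

\begin{example}
Let $H$ be the total number operator of $n$ modes and let $E=n$. Then $F_H(E)=n\ln4$. Take $m=4^n$. By Proposition \ref{dim}, for Gaussian states of energy at most $E$ the relation $\rho\succ_m\sigma$ implies $S(\rho)-S(\sigma)\le2C\ln(2n)$.

For general states the difference can be proportional to $n$. Let $\rho$ give weight $1/2$ to the vacuum and spread the rest uniformly over the $(27/4)^{n+o(n)}$ Fock vectors with $2n$ quanta. Let $\sigma$ give weight $0.49$ to the vacuum and weight $0.01/m$ to each of $51m$ Fock vectors with $\lfloor3n/2\rfloor$ quanta. There are enough such vectors for large $n$. Both energies are at most $n$, and $\Lambda_\sigma(k)\le1/2\le\Lambda_\rho(k)$ for $1\le k\le m$. However, for large $n$,
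$$
S(\rho)-S(\sigma)=n\big(\tfrac12\ln\tfrac{27}{4}-0.51\ln4\big)+o(n)>n/5.
$$
\end{example}

\subsection{On entanglement transformations}

A bipartite pure state with marginal $\sigma$ can be converted by LOCC into a pure state with marginal $\rho$ if and only if $\rho\succ\sigma$ \cite{N}. For infinite Schmidt rank, conversion is understood with an arbitrarily small error \cite{OBNM}. Let $\pi_k$ be the maximally mixed state of rank $k$. It is the marginal of a maximally entangled state containing $\log_2k$ ebits.

\begin{corollary}
A) Let $\rho$, $\sigma$ and $\Delta$ be as in Theorem \ref{main}. If (\ref{schur}) holds, then $\rho\succ\sigma\otimes\pi_k$ for every $k\ge e^{2\Delta}$. This applies, in particular, if $\rho^{\otimes j}\succ\sigma^{\otimes j}$ for some $j$, or if $\rho\otimes\tau\succ\sigma\otimes\tau$ for a state $\tau$ with finite R\'enyi entropies of all positive orders.

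B) Suppose that $\delta_0=\inf_{\alpha>0}(S_\alpha(\sigma)-S_\alpha(\rho))>0$. If $\rho$ and $\sigma$ are bosonic Gaussian states of at most $n$ modes, then $\rho^{\otimes j}\succ\sigma^{\otimes j}$ whenever $j\delta_0\ge2C\ln(2jn)$. If they are arbitrary states of rank at most $d$, then the same holds whenever $j\delta_0\ge2C\ln(jd)$.
\end{corollary}

\begin{proof}
A) We have $Q_\rho\le Q_\sigma$. So $R_\rho\le R_\sigma+2\Delta\le R_\sigma+\ln k=R_{\sigma\otimes\pi_k}$. Each of the two particular hypotheses implies (\ref{schur}) by additivity.

B) Apply Theorem \ref{main}A to the tensor powers.
\end{proof}

Thus, in transformations between pure Gaussian states of $n+n$ modes, $O(\ln n)$ consumed ebits can replace any finite-dimensional or finite-mode Gaussian catalyst. The number of copies in part B depends only on $\delta_0$ and on $n$ or $d$. By comparison, the explicit bound for Blackwell dominance in \cite[Theorem 4]{MPST} involves the range of the log-likelihood ratios.

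\section{On regularity of the three classes in Theorem \ref{main}}\label{reg}

\subsection{General case}

Part A of the following lemma adapts the reflection argument of \cite{MS} (see also \cite{EF}). Its last step is the classical coefficient bound for typically real functions.

\begin{lemma}\label{gen}
A) Let $\theta\in(0,1/2]$ and $N\ge16$. Suppose that $\Tr\rho^w\ne0$ for $|w-1|<\theta$ and that $\psi''\le N$ on $[1-\theta,1+\theta]$. Then $\rho$ is $M$-normal with $M=256\,\theta^{-1}\ln N$.

B) If $\rho_\alpha$ is $M$-normal for all $\alpha>0$, then $\rho$ is $(67M,1/2)$-regular.
\end{lemma}

\begin{proof}
A) The function $G(\xi)=\psi(1+\theta\xi)-\theta\psi'(1)\xi$ is analytic in the unit disc and real on $(-1,1)$, and $G(0)=G'(0)=0$. Put $u(x,y)=\mathrm{Re}\,G(x+iy)$. Since $|\Tr\rho^w|\le\Tr\rho^{\mathrm{Re}\,w}$, we have
$$
u(x,y)\le u(x,0)\le N/2.
$$
By Carath\'eodory's inequality, the Taylor coefficients of $G$ have modulus at most $N$. Hence $|G'(\xi)|\le16N$ for $|\xi|\le3/4$.

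Let $0<b\le b_0=1/(16\ln N)$. In the rectangle $|x|\le1/2$, $0\le y\le b$, consider the harmonic function
$$
h(x,y)=u(x,y)-u(x,2b-y)+32Nb\,\frac{\cosh(\pi x/(2b))}{\cosh(\pi/(4b))}\cos\frac{\pi y}{2b}.
$$
It vanishes on the top side and is nonnegative on the bottom side. On the vertical sides, the difference of the first two terms has modulus at most $32N(b-y)$, while the last term is at least $32N(b-y)$. So $h\ge0$ in the rectangle, and therefore $\partial_yh(x,b)\le0$. As $\partial_yu=-\mathrm{Im}\,G'$, we obtain for $|x|\le1/4$
$$
\mathrm{Im}\,G'(x+ib)\ge-8\pi N\frac{\cosh(\pi x/(2b))}{\cosh(\pi/(4b))}\ge-16\pi Ne^{-\pi/(8b)}\ge-b.
$$
The last step uses $1/b\ge16\ln N>44$.

Thus $F(\xi)=G'(\xi)+\xi=\sum_{j\ge1}c_j\xi^j$ has real coefficients, and $\mathrm{Im}\,F\ge0$ in the upper half of the disc $|\xi|\le b_0$. We have
$$
c_jb_0^j=\frac2\pi\int_0^\pi\mathrm{Im}\,F(b_0e^{i\varphi})\sin j\varphi\,d\varphi
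$$
and $|\sin j\varphi|\le j\sin\varphi$. Hence $|c_j|\le jc_1b_0^{1-j}$. For $|\xi|\le b_0/4$ this gives
$$
|G'''(\xi)|=|F''(\xi)|\le\frac{c_1}{b_0}\sum_{j\ge2}j^2(j-1)4^{2-j}\le\frac{16c_1}{b_0}.
$$
Here $c_1=\theta^2\psi''(1)+1$ and $16/(\theta b_0)=M$. So $|\psi'''(w)|\le M(\psi''(1)+\theta^{-2})$ for $|w-1|\le1/M$. Since $\theta^{-1}\le M$ and $N\le e^M$, this proves (\ref{normal}).

B) Fix $\alpha$ and put $\ell=M/\alpha$. We claim that $P_\alpha(|Y|\le66\ell)\ge e^{-M}$. If $v<33\ell$, this follows from Chebyshev's inequality. Otherwise Lemma \ref{BE} in Section \ref{cl} and the bound $\alpha^2v^2\le e^M$ give
$$
P_\alpha(0<Y\le33\ell)\ge11\ell/v-10\ell/v\ge e^{-M/2}.
$$
By the second identity in (\ref{tilt}), the set $\{|Y|\le66\ell\}$ contains at least $e^{s(\alpha)-67M}$ indices. On this set $\lambda_i\ge e^{-\mu(\alpha)-66M/\alpha}$. This proves (b), and (a) holds by assumption.
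\end{proof}

\subsection{The case of quantum oscillators}\label{osc}

A Gaussian state of $n$ modes is unitarily equivalent to $\gamma(q_1)\otimes\dots\otimes\gamma(q_n)$, where
$$
\gamma(q)=(1-q)\sum_{k\ge0}q^k|k\rangle\langle k|,\qquad0\le q<1;
$$
see \cite{H}. Pure factors can be omitted. Writing $q_j=e^{-\beta_j}$, we have
$$
\Tr\rho^w=\prod_j\frac{(1-q_j)^w}{1-q_j^w},\qquad
\psi''(x)=\sum_j\frac{\beta_j^2}{4\sinh^2(x\beta_j/2)}\le\frac n{x^2}.
$$
There are no zeros in the half-plane $\mathrm{Re}\,w>0$. So Lemma \ref{gen}A applies with $\theta=1/2$ and $N=16n$. The states $\rho_\alpha$ have the same form as $\rho$. By Lemma \ref{gen}B, every state of the class (G) is $(M,1/2)$-regular with $M=67\cdot512\ln(16n)$.

\begin{proposition}\label{opt}
For all sufficiently large $n$, there are bosonic Gaussian states $\rho$ and $\sigma$ of at most $n$ modes such that $S_\alpha(\rho)+\frac1{17}\ln n\le S_\alpha(\sigma)$ for all $\alpha>0$, but $\rho$ does not majorize $\sigma$.
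\end{proposition}

\begin{proof}
Put $L=\ln n$, $n'=\lfloor n^{1/4}\rfloor$, $q=e^{-\beta}=1/(4n)$ and $q'=e^{-\beta'}=1/(2n')$. Let
$$
\rho=\gamma(q')^{\otimes n'},\qquad\tau=\gamma(q)^{\otimes(n-1)},\qquad\sigma=\tau\otimes\gamma(1-n^{-3/16}).
$$
As $n\to+\infty$,
$$
S(\rho)\sim L/8,\quad\psi_\rho''(1)\sim L^2/32,\qquad S(\tau)\sim L/4,\quad\psi''_\tau(1)\sim L^2/4.
$$
The ratio $\psi''_\tau(x)/\psi''_\rho(x)$ is proportional to $\sinh^2(x\beta'/2)/\sinh^2(x\beta/2)$, which decreases in $x$ because $\beta>\beta'$. So $\psi''_\tau\ge\psi''_\rho$ on $(0,1]$ for large $n$. Taylor's formula
$$
\psi(\alpha)=(1-\alpha)S+\int_\alpha^1(x-\alpha)\psi''(x)\,dx
$$
then gives $S_\alpha(\tau)\ge S_\alpha(\rho)$ for $\alpha\le1$. For $\alpha\ge1$ we have $S_\alpha(\rho)\le S(\rho)\sim L/8$. The last factor of $\sigma$ has largest eigenvalue $n^{-3/16}$, so all its R\'enyi entropies are at least $3L/16$. This proves the entropy inequalities.

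Now take $k=\lceil n^{7/32}\rceil$. Then
$$
\Lambda_\sigma(k)\ge(1-q)^{n-1}\big(1-(1-n^{-3/16})^k\big)\to e^{-1/4}.
$$
All the eigenvalues of $\rho$ except the first are at most $q'$. Hence $\Lambda_\rho(k)\le(1-q')^{n'}+kq'\to e^{-1/2}$.
\end{proof}

\begin{remark}
The same proof works for products of at most $2n$ qubit states. Replace $\gamma(q)$ and $\gamma(q')$ by the states with spectra $(1-q,q)$ and $(1-q',q')$, and the last factor of $\sigma$ by $\lfloor\frac3{16}\log_2n\rfloor$ maximally mixed qubits. Then $\beta=\ln(1/q-1)$, $\beta'=\ln(1/q'-1)$, and $\sinh$ is replaced by $\cosh$.
\end{remark}

\subsection{The case of product states}\label{prod}

The class (P) is preserved by the maps $\rho\mapsto\rho_\alpha$. By Lemma \ref{gen}B, it suffices to prove that its states are $M$-normal with $M=cL$, where $L=\ln(nd)$ and $c\ge6$ is a large absolute constant. The absolute constants $c_1$ and $c_2$ below do not depend on $c$.

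Consider one factor, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $U$ take the value $\ln(\lambda_1/\lambda_i)$ with probability $\lambda_i$. Then $U\ge0$ and
\begin{equation}\label{tail}
\PP(U>x)\le de^{-x}.
\end{equation}
So $0\le\E U\le1+\ln d\le3L$. The variable $\bar U=U-\E U$ therefore satisfies $\PP(|\bar U|>x)\le de^{-x}$ for $x\ge3L$, and hence
$$
\E\big[e^{|\bar U|/2};|\bar U|>3L\big]\le2de^{-3L/2}\le2/n.
$$
Put $m_k=\E|\bar U|^ke^{|\bar U|/M}$. Splitting the expectation at $|\bar U|=3L$ and using $M\ge4$, we get
$$
m_1\le c_1L,\qquad m_2\le c_1L^2,\qquad m_3\le c_1(L\,\mathrm{Var}\,U+1/n).
$$
For large $c$ it follows that $m_0\le1+m_1/M\le3/2$.

Let $\phi(\xi)=\E e^{\xi\bar U}$ and $|\xi|\le1/M$. Then $|\phi(\xi)-1|\le m_0-1\le1/2$. By H\"older's inequality, $|\phi^{(k)}(\xi)|\le m_k\le m_3^{k/3}m_0^{1-k/3}$ for $k\le3$. Thus
$$
|(\ln\phi)'''|=\big|\phi'''/\phi-3\phi'\phi''/\phi^2+2(\phi'/\phi)^3\big|\le c_2m_3.
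$$
Up to a linear term, $\psi(1-\xi)$ is the sum of the functions $\ln\phi(\xi)$ over the factors, and $\psi''(1)$ is the sum of the variances. Consequently
$$
|\psi'''(1-\xi)|\le c_1c_2\big(L\psi''(1)+1\big),\qquad\psi''(1)\le c_1nL^2.
$$
This gives (\ref{normal}) if $c$ is large enough.

\subsection{The case of interacting spins}

In this subsection the constants depend on $\nu,d,r_0,J,\theta$. Let $\rho$ belong to the class (L) and let $\kappa=\theta/4$. If $|\alpha-1|\le\kappa$, then (\ref{zf}) shows that $\Tr\rho_\alpha^w\ne0$ for $|w-1|<\theta/2$. On the positive axis, $\psi''_{\rho_\alpha}\le\alpha^2\|H\|^2\le2J^2n^2$. So Lemma \ref{gen}A gives property (a) with $M=O(\ln n)$.

Since $\mu(\alpha)=\Tr H\rho_\alpha+\ln\Tr e^{-H}$, property (b) with $M=O(\ln^2n+n^{1-1/\nu})$ follows from the next lemma applied to $\omega=\rho_\alpha$. The lemma does not use (\ref{zf}). Its proof combines the usual subdivision into boxes \cite{Ru} with a rounding step of Shapley--Folkman type.

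\begin{lemma}
For every state $\omega$ on the cube, $H$ has at least $\exp(S(\omega)-O(\ln^2n))$ eigenvalues not exceeding $\Tr H\omega+O(\ln n+n^{1-1/\nu})$.
\end{lemma}

\begin{proof}
For a box $B$, let $H_B$ be the sum of the terms supported in $B$. We construct recursively, for every state $\omega$ on $B$, a subspace $\mathcal K$ such that
$$
\ln\dim\mathcal K\ge S(\omega)-a_B,\qquad
\langle\varphi|H_B|\varphi\rangle\le\Tr H_B\omega+b_B\quad\text{for all unit }\varphi\in\mathcal K.
$$
For a single site, a ground state vector gives $a_B=\ln d$ and $b_B=0$.

Otherwise, cut the longest side of $B$ as evenly as possible to obtain boxes $B_1$ and $B_2$. Put $c_B=\|H_B-H_{B_1}-H_{B_2}\|$. For $j=1,2$ and integer $k$, let $\Pi_j(k)$ be the spectral projector of $H_{B_j}$ for the interval $(k-1,k]$, and let $N_j(k)$ be its rank. We keep only the nonzero projectors; there are at most $2Jn+2$ of them for each $j$. Let $\omega_j$ be the marginals of $\omega$ and put $p_j(k)=\Tr\,\Pi_j(k)\omega_j$. The entropy is subadditive and does not decrease under pinching. Therefore
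$$
\sum_{j,k}p_j(k)\ln N_j(k)\ge S(\omega)-2\ln(2Jn+2).
$$
We also have
$$
\sum_{j,k}p_j(k)\,k\le\Tr H_B\omega+c_B+2.
$$

Now maximize the first of these sums over all pairs of probability distributions $(p_1,p_2)$, keeping the second sum fixed. This linear program has three equality constraints, so it has a solution with at most three nonzero entries. One of its two distributions, say $p_1$, is then concentrated at a single point $k_1$. For the other one, the state $\omega'=\sum_kp_2(k)\Pi_2(k)/N_2(k)$ has entropy at least $\sum_kp_2(k)\ln N_2(k)$ and energy at most $\sum_kp_2(k)k$.

Apply the construction to $\omega'$ on $B_2$ to obtain a subspace $\mathcal K'$. Then $\mathcal K=\mathrm{Ran}\,\Pi_1(k_1)\otimes\mathcal K'$ has the required properties with
$$
a_B=\max_ja_{B_j}+2\ln(2Jn+2),\qquad b_B=\max_jb_{B_j}+2c_B+2.
$$

Start from the whole cube. After $\nu i$ cuts, all sides are at most $\lceil2^{-i}n^{1/\nu}\rceil$. So the recursion has depth $O(\ln n)$. Since $c_B$ is at most a constant times the area of the cut, the sum of the numbers $c_B$ along any branch is $O(\ln n+n^{1-1/\nu})$. The Courant--Fischer theorem applied to $\mathcal K$ completes the proof.
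\end{proof}

\section{The classical version of Theorem \ref{lorenz} and its proof}\label{cl}

Let $\bar p=\{p_i\}$ be a probability distribution on a set with weights $g_i>0$. We assume that either the set is finite, or it is countable and all $g_i=1$. Points with $p_i=0$ are discarded. Call $\lambda_i=p_i/g_i$ the \emph{density}, and order the points so that it is non-increasing. Put
$$
\psi(w)=\ln\sum_ig_i\lambda_i^w,\qquad
\Lambda(k)=\max\Big\{\sum_iA_ip_i:\ 0\le A_i\le1,\ \sum_iA_ig_i\le k\Big\}.
$$
As before, $\psi(\alpha)$ is assumed finite for $\alpha>0$. The maximum is attained by the test $A^k$ which fills the points in order until their weight reaches $k$ or the set is exhausted.

Define $S_\alpha=\psi(\alpha)/(1-\alpha)$ and $P_\alpha(i)=g_i\lambda_i^\alpha e^{-\psi(\alpha)}$. All the other definitions, and Lemma \ref{Qlem} with its proof, carry over when eigenvalues are replaced by densities, numbers of eigenvalues by total weights, and $\rho_\alpha$ by $P_\alpha$. The identities (\ref{tilt}) become
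\begin{equation}\label{tilt2}
p_i=P_\alpha(i)\,e^{-D(\alpha)-(1-\alpha)Y_i},\qquad g_i=P_\alpha(i)\,e^{s(\alpha)+\alpha Y_i}.
\end{equation}

\begin{theorem}\label{classical}
If $\bar p$ is $(M,\kappa)$-regular and $K=34M/\kappa$, then
\begin{equation}\label{goal}
\Lambda\big(e^{Q(z)-2K}\big)\le\Phi_M(z)\le\Lambda\big(e^{Q(z)+2K}\big)\qquad\text{for all real }z.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\alpha>0$ and write $s=s(\alpha)$, $D=D(\alpha)$. Expectations of functions of the index are taken with respect to $P_\alpha$. Put
$$
t=|1-\alpha|,\qquad r=\sqrt{2D},\qquad\vartheta=\Theta(\min\{r,e^M\}).
$$
To treat both tails together, set
$$
\begin{array}{llll}
\eta=+1,& T(k)=1-\Lambda(k),& B^k=1-A^k&\quad\text{if }\alpha\le1,\\[2pt]
\eta=-1,& T(k)=\Lambda(k),& B^k=A^k&\quad\text{if }\alpha\ge1.
\end{array}
$$
Both choices are allowed at $\alpha=1$. Let $W=\eta Y$. By (\ref{tilt2}),
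\begin{equation}\label{T}
e^DT(k)=\E\big[B^ke^{-tW}\big],\qquad\E\big[A^ke^{\alpha Y}\big]\le ke^{-s}.
\end{equation}
The set $\{Y\le y\}$ has weight at most $e^{s+\alpha y}$. Therefore
\begin{equation}\label{cover}
A^k=1\ \text{ on }\{Y\le y\}\qquad\text{if }k\ge e^{s+\alpha y}.
\end{equation}
Put $k_{\rm out}=e^{s+\eta K}$ and $k_{\rm in}=e^{s-\eta K}$. In Steps 1--3 we prove that
\begin{equation}\label{weak}
e^DT(k_{\rm out})\le\vartheta,\qquad e^DT(k_{\rm in})\ge e^{-Kt/\alpha}\vartheta.
\end{equation}
Step 4 removes the factor $e^{-Kt/\alpha}$, and Step 5 treats the values of $z$ not of the form $z_\alpha$.

\smallskip
\emph{Step 1: the case $t\ge\kappa$.} Let $M'=M\max\{1,1/\alpha\}$. We have $t/\alpha\ge\frac23\kappa\max\{1,1/\alpha\}$, and so $Kt/\alpha\ge2M'$.

If $\alpha<1$, then (\ref{T}) and (\ref{cover}) with $y=K/\alpha$ give $e^DT(k_{\rm out})\le e^{-Kt/\alpha}$. If $\alpha>1$, the same bound follows from (\ref{T}) and Jensen's inequality, since $\E[Ae^{tY}]\le(\E[Ae^{\alpha Y}])^{t/\alpha}$ for $0\le A\le1$. By (\ref{theta}), this proves the first inequality in (\ref{weak}).

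By property (b), the density is at least $e^{-s-D-M'}$ on a set of weight at least $e^{s-M}$. If $\alpha>1$, then $k_{\rm in}\ge e^{s-M}$, and we can use a test of weight $e^{s-M}$ supported on this set. If $\alpha<1$, then $k_{\rm in}\le\frac12e^{s-M}$, so the test $A^{k_{\rm in}}$ misses at least half of the weight of this set. In both cases $e^DT(k_{\rm in})\ge\frac12e^{-M-M'}\ge e^{-Kt/\alpha}\vartheta$.

\smallskip
\emph{Step 2: normal approximation for $t<\kappa$.} Put
$$
\ell=M/\alpha,\qquad a=33\ell,\qquad\delta=e^{-M/2},\qquad\bar v=\max\{v,a\}.
$$
Then $\delta\le1/4$, and $\delta v\le\ell$ by property (a). Since $K\ge68M$, we also have $e^{-K}\le\delta e^{-2\alpha a}$. We claim that
\begin{equation}\label{tests}
\E\big[B^{k_{\rm out}}e^{-tW};W\le2a\big]\le\delta e^{-2ta},\qquad
\E\big[1-B^{k_{\rm in}};W\ge-2a\big]\le\delta.
\end{equation}
By (\ref{cover}), the first expectation vanishes if $\eta=1$, and the second vanishes if $\eta=-1$. The other two cases concern the test $A=A^k$ with $k=e^{s-K}$, for which $\E[Ae^{\alpha Y}]\le\delta e^{-2\alpha a}$ by (\ref{T}). They follow because on the event $\{Y\ge-2a\}$ we have $e^{(\alpha-1)Y}\le e^{2a}e^{\alpha Y}$ and $1\le e^{2\alpha a}e^{\alpha Y}$.

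Suppose first that $v<a$. Then $\PP(|W|>2a)\le1/4$ by Chebyshev's inequality. So (\ref{T}), (\ref{tests}) and (\ref{Theta}) give
\begin{equation}\label{small}
e^DT(k_{\rm out})\le\tfrac12e^{-2ta}\le e^{-ta}\Theta(t\bar v),\qquad
e^DT(k_{\rm in})\ge\tfrac12e^{-2ta}\ge e^{-66t\ell}\vartheta.
\end{equation}

Suppose now that $v\ge a$. Then
\begin{equation}\label{window}
\PP(0<vZ\le a)\ge11\ell/v\ge10\ell/v+\delta.
\end{equation}
Apply Lemma \ref{BE} below to the function $e^{-tx}\mathbf 1_{x>2a}$. Together with (\ref{tests}) this gives
\begin{align}
e^DT(k_{\rm out})&\le\E[e^{-tvZ};vZ>2a]+(10\ell/v+\delta)e^{-2ta}\nonumber\\
&\le e^{-ta}\,\E[e^{-tvZ};vZ>a]+e^{-ta}\,\E[e^{-tvZ};0<vZ\le a]\nonumber\\
&=e^{-ta}\Theta(t\bar v).\label{out}
\end{align}
In the second line we used (\ref{window}) and the fact that the normal density decreases on the positive axis.

Next let $f(x)=\min\{1,e^{-tx}\}\mathbf 1_{x\ge-a}$. Then $\E f(vZ)=\Theta(tv)+\PP(0<vZ\le a)$. By (\ref{T}), (\ref{tests}), Lemma \ref{BE} and (\ref{window}),
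\begin{equation}\label{in}
e^DT(k_{\rm in})\ge\E f(W)-\delta\ge\E f(vZ)-10\ell/v-\delta\ge\Theta(tv).
\end{equation}

\smallskip
\emph{Step 3: comparison of $r$ with $tv$ for $t<\kappa$.} Let $V(\tau)=\psi''(1-\eta\tau)$ for $0\le\tau\le t$. Then $V(t)=v^2$, and (\ref{der}) gives
$$
r^2=2\int_0^t\tau V(\tau)\,d\tau.
$$
For $x$ between $1$ and $\alpha$, property (a) implies $|\psi'''(x)|\le(M/x)(\psi''(x)+M^2/x^2)$, and $M/x\le2\ell$. Hence $|V'|\le2\ell(V+4\ell^2)$. Writing $\xi=2\ell(t-\tau)$, we obtain
$$
e^{-\xi}(v^2+4\ell^2)\le V(\tau)+4\ell^2\le e^\xi(v^2+4\ell^2).
$$

The upper bound gives $V(\tau)\le(2e^\xi-1)\bar v^2\le e^{2\xi}\bar v^2$. So $r\le e^{2t\ell}t\bar v$, and $\vartheta\ge\Theta(r)\ge e^{-2t\ell}\Theta(t\bar v)$ by (\ref{Theta}). With (\ref{small}) and (\ref{out}), this proves the first inequality in (\ref{weak}).

Let $v\ge a$. For $\xi\le1/2$, the lower bound gives $V(\tau)\ge(2e^{-\xi}-1)v^2\ge e^{-4\xi}v^2$. If $4t\ell\le1$, this applies to all $\tau$, and $r^2\ge e^{-8t\ell}t^2v^2$. If $4t\ell>1$, integration over $[t-1/(4\ell),t]$ gives
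$$
r^2\ge\frac{t^2v^2}{4e^2t\ell}\ge e^{-12t\ell}t^2v^2.
$$
Also $tv\le e^{M/2}$. Hence $\min\{r,e^M\}\ge e^{-6t\ell}tv$, and $\vartheta\le e^{6t\ell}\Theta(tv)$ by (\ref{Theta}). Since $Kt/\alpha\ge68t\ell$, the second inequality in (\ref{weak}) follows from (\ref{in}) if $v\ge a$ and from (\ref{small}) if $v<a$.

\smallskip
\emph{Step 4: removal of the factor $e^{-Kt/\alpha}$.} We show that
\begin{equation}\label{strong}
T\big(e^{s-2\eta K}\big)\ge e^{-D}\vartheta.
\end{equation}
Note that $T(e^x)$ is a non-increasing function of $\eta x$. If $|s-s(1)|\le K$, apply (\ref{weak}) at the point $1$ with the same $\eta$. It shows that the left side of (\ref{strong}) is at least $1/2$, which suffices.

Otherwise choose $\alpha'$ between $1$ and $\alpha$ with $s(\alpha')=s-\eta K$. Let $t'$ and $\vartheta'$ be the quantities attached to $\alpha'$. By (\ref{der}), $|D'(x)|=\frac{|1-x|}{x}|s'(x)|$, and the factor $|1-x|/x$ grows as $x$ moves away from $1$. Hence $D-D(\alpha')\ge Kt'/\alpha'$ and $\vartheta'\ge\vartheta$. Inequality (\ref{weak}) at $\alpha'$ now gives
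$$
T\big(e^{s-2\eta K}\big)\ge e^{-D(\alpha')-Kt'/\alpha'}\vartheta'\ge e^{-D}\vartheta.
$$

The number $e^{-D}\vartheta$ equals $1-\Phi_M(z_\alpha)$ if $\eta=1$ and $\Phi_M(z_\alpha)$ if $\eta=-1$. Also $s=Q(z_\alpha)$. So (\ref{strong}) and the first inequality in (\ref{weak}) prove (\ref{goal}) for $z=z_\alpha$.

\smallskip
\emph{Step 5: the remaining values of $z$.} The numbers $z_\alpha$ fill an interval. If $z\ge z_\alpha$ for all $\alpha$, then by Lemma \ref{Qlem}B and its proof, $e^{Q(z)}=\lim_{\alpha\to0}e^{s(\alpha)}$ is the total weight. So the right side of (\ref{goal}) equals $1$. The left inequality follows from the case $z=z_\alpha$ by letting $\alpha\to0$.

If $z\le z_\alpha$ for all $\alpha$, then Lemma \ref{Qlem}C gives $\Lambda(e^{Q(z)-c})=e^{-c-z^2/2}$ for every $c\ge0$. Now (\ref{goal}) follows from (\ref{theta}).
\end{proof}

If the weights form a probability distribution $\bar g$, then $-S_\alpha$ is the R\'enyi divergence $D_\alpha(\bar p\|\bar g)$, and the ordering of Lorenz curves is thermo-majorization \cite{HO}. The next statement shows that, for independent systems with diagonal states, the ``second laws'' of \cite{BHNOW} become sufficient without a catalyst once they hold with a logarithmic gap.

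\begin{corollary}
Let $\bar p$, $\bar q$ and $\bar g$ be product distributions on a product of $n$ finite sets. Suppose that all entries of each factor of $\bar g$ are at least $1/d$, where $d\ge2$. If
$$
D_\alpha(\bar p\|\bar g)\ge D_\alpha(\bar q\|\bar g)+2C\ln(nd)\qquad\text{for all }\alpha>0,
$$
then $\bar p$ thermo-majorizes $\bar q$ with respect to $\bar g$.
\end{corollary}

\begin{proof}
On each factor, the total weight is at most $1$ and the largest density $\lambda_1$ of any distribution is at most $d$. So $U=\ln(\lambda_1/\lambda_i)$ satisfies (\ref{tail}) under that distribution. The arguments of Section \ref{prod} and Lemma \ref{gen}B therefore apply, with (\ref{tilt2}) in place of (\ref{tilt}). Thus $\bar p$ and $\bar q$ are regular with the same parameters as the states of the class (P). Theorem \ref{classical} and the proof of Theorem \ref{main}A give $\Lambda_{\bar p}\ge\Lambda_{\bar q}$.
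\end{proof}

It remains to prove the normal approximation used above.

\begin{lemma}\label{BE}
Let $P_\alpha$ be $M$-normal, and suppose that $v\ge\ell=M/\alpha$. Let $f\ge0$ be a bounded function whose superlevel sets are intervals. Then
$$
|\E f(\pm Y)-\E f(vZ)|\le10\,(\ell/v)\sup f.
$$
\end{lemma}

\begin{proof}
The function $\psi$ of the distribution $P_\alpha$ is $w\mapsto\psi(\alpha w)-w\psi(\alpha)$. So (\ref{normal}) gives $|\psi'''(w)|\le\ell(v^2+\ell^2)\le2\ell v^2$ for $|w-\alpha|\le1/\ell$. For real $\tau$ with $|\tau|\le1/\ell$ it follows that
$$
\chi(\tau)=\E e^{i\tau Y}=e^{\psi(\alpha-i\tau)-\psi(\alpha)+i\tau\psi'(\alpha)}=e^{-v^2\tau^2/2+\zeta},
$$
where $|\zeta|\le\ell v^2|\tau|^3/3\le v^2\tau^2/3$. Hence
$$
|\chi(\tau)-e^{-v^2\tau^2/2}|\le\tfrac13\ell v^2|\tau|^3e^{-v^2\tau^2/6}.
$$
By Esseen's smoothing inequality \cite[Section XVI.3]{F}, the distribution functions of $Y$ and $vZ$ differ by at most
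$$
\frac1\pi\int_{-1/\ell}^{1/\ell}\frac{|\chi(\tau)-e^{-v^2\tau^2/2}|}{|\tau|}\,d\tau+\frac{24\,\ell}{\pi\sqrt{2\pi}\,v}
\le\Big(\sqrt{\frac6\pi}+\frac{24}{\pi\sqrt{2\pi}}\Big)\frac\ell v<\frac{5\ell}v.
$$
So the probabilities of any interval differ by at most $10\ell/v$. Since $Z$ is symmetric, the same is true for $-Y$. Integration over the superlevel sets of $f$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Sh1} M.E.~Shirokov, ``Semicontinuity bounds for the von Neumann entropy and partial majorization'', arXiv:2504.08098.

\bibitem{Sh2} M.E.~Shirokov, ``Partial majorization and Schur concave functions on the sets of quantum and classical states'', arXiv:2604.13033.

\bibitem{N} M.A.~Nielsen, ``Conditions for a class of entanglement transformations'', Phys. Rev. Lett. \textbf{83}, 436 (1999).

\bibitem{GECP} G.~Giedke, J.~Eisert, J.I.~Cirac, M.B.~Plenio, ``Entanglement transformations of pure Gaussian states'', Quantum Inf. Comput. \textbf{3}, 211 (2003).

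\bibitem{JGC} M.G.~Jabbour, R.~Garc\'ia-Patr\'on, N.J.~Cerf, ``Interconversion of pure Gaussian states using non-Gaussian operations'', arXiv:1409.8217.

\bibitem{K} M.~Klimesh, ``Inequalities that collectively completely characterize the catalytic majorization relation'', arXiv:0709.3680.

\bibitem{T} S.~Turgut, ``Catalytic transformations for bipartite pure states'', J. Phys. A \textbf{40}, 12185 (2007).

\bibitem{AN} G.~Aubrun, I.~Nechita, ``Catalytic majorization and $\ell_p$ norms'', Commun. Math. Phys. \textbf{278}, 133 (2008).

\bibitem{BHNOW} F.~Brand\~ao, M.~Horodecki, N.~Ng, J.~Oppenheim, S.~Wehner, ``The second laws of quantum thermodynamics'', Proc. Natl. Acad. Sci. USA \textbf{112}, 3275 (2015).

\bibitem{J} A.K.~Jensen, ``Asymptotic majorization of finite probability distributions'', arXiv:1808.05157.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again'', arXiv:1906.02838.

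\bibitem{FFHT} M.U.~Farooq, T.~Fritz, E.~Haapasalo, M.~Tomamichel, ``Matrix majorization in large samples'', arXiv:2301.07353.

\bibitem{CTK} C.T.~Chubb, M.~Tomamichel, K.~Korzekwa, ``Beyond the thermodynamic limit: finite-size corrections to state interconversion rates'', Quantum \textbf{2}, 108 (2018).

\bibitem{FSKNB} P.~Faist, T.~Sagawa, K.~Kato, H.~Nagaoka, F.~Brand\~ao, ``Macroscopic thermodynamic reversibility in quantum many-body systems'', Phys. Rev. Lett. \textbf{123}, 250601 (2019).

\bibitem{BR} R.R.~Bahadur, R.~Ranga Rao, ``On deviations of the sample mean'', Ann. Math. Statist. \textbf{31}, 1015 (1960).

\bibitem{ZS} A.M.~Zubkov, A.A.~Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law'', Theory Probab. Appl. \textbf{57}, 539 (2013).

\bibitem{MS} M.~Michelen, J.~Sahasrabudhe, ``Central limit theorems and the geometry of polynomials'', arXiv:1908.09020.

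\bibitem{EF} A.~Eremenko, A.~Fryntov, ``Stability in the Marcinkiewicz theorem'', J. Math. Phys. Anal. Geom. \textbf{17} (2021).

\bibitem{CK} I.~Csisz\'ar, J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{HMS} A.~Harrow, S.~Mehraban, M.~Soleimanifar, ``Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems'', arXiv:1910.09071.

\bibitem{OBNM} M.~Owari, S.L.~Braunstein, K.~Nemoto, M.~Murao, ``$\varepsilon$-convertibility of entangled states and extension of Schmidt rank in infinite-dimensional systems'', Quantum Inf. Comput. \textbf{8}, 30 (2008).

\bibitem{H} A.S.~Holevo, \emph{Quantum Systems, Channels, Information}, De Gruyter, 2012.

\bibitem{Ru} D.~Ruelle, \emph{Statistical Mechanics: Rigorous Results}, Benjamin, 1969.

\bibitem{HO} M.~Horodecki, J.~Oppenheim, ``Fundamental limitations for quantum and nanoscale thermodynamics'', Nat. Commun. \textbf{4}, 2059 (2013).

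\bibitem{F} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\end{thebibliography}

\end{document}
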